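# Recovering Shared Safety Constraints in Polynomial Time, With or Without the Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

When an expert avoids some behavior, that behavior may be forbidden or merely unrewarding. We show that demonstrations from multiple tasks can settle which. Suppose entropy-regularized experts obey $m$ linearly independent constraints, and the unknown part of their rewards lies in an unknown $q$-dimensional subspace independent of those constraints. Suppose also that, for each ordered pair of constraints, a $p$ fraction of tasks presses against the first but not the second. Then, under a mild genericity condition, $O((m+q)^2/p)$ expert policies determine every constraint and every reward, regardless of the size of the MDP. Our algorithm computes one null space and one eigendecomposition, and it needs no constraint class. When the rewards have a known part and are randomly perturbed, polynomially many trajectories give constraints that are safe and nearly optimal for every future task. We also show that task diversity is necessary, and that the problem becomes cryptographically hard without entropy regularization.

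## 1 Introduction

Suppose you follow a delivery driver for a day and see that they never exceed 30 mph. They could be obeying a speed limit, or they could be saving fuel. Over many days, the difference shows. A driver who is saving fuel goes a little faster for each increase in urgency. A driver under a limit speeds up until they reach it, and then holds the same speed however urgent the job is. A robot that learns from this driver needs to know which is the case before it is handed an urgent job of its own.

Kim et al. (2023) proposed learning such shared constraints from multi-task demonstrations, assuming that the rewards and a constraint class are known. They identify a single constraint from $|\mathcal S||\mathcal A|$ suitably placed experts (their Lemma 3.2). They conclude that recovery asks too much, and instead guarantee safety on average over the task distribution. Recovery is still the more useful outcome, because it gives safety on every task at no cost in reward.

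The problem gets harder with several constraints, since a demonstration does not say which of the $2^m$ subsets of constraints held the expert back. It gets harder again with unknown rewards, since a binding constraint looks like a penalty in any one task. We overcome both difficulties for entropy-regularized experts.

Our first observation is that ***each constraint makes the demonstrations satisfy one bilinear equation, whether or not it binds.*** The equation is complementary slackness, and bilinear equations satisfied by a data set can be found by linear algebra. Our second observation is that ***if the tasks are diverse, the demonstrations satisfy no other bilinear equations.*** For unknown rewards, we deduce this from Ax's transcendence theorem for the exponential function.

We make three contributions.

**1. We recover any number of constraints in polynomial time.** The number of tasks does not depend on the size of the MDP. The learner is not told how many constraints there are or which ones bind. For almost every instance, it need not be told anything about the rewards, and it recovers them too (Theorem 3.4).

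**2. We guarantee safety on every task from finitely many trajectories.** For randomly perturbed rewards with a known part, our algorithm has polynomial sample complexity. Every policy that satisfies the learned constraints is safe, and the best such policy is nearly optimal for any reward (Theorem 4.3).

**3. We show that our two main assumptions are needed.** Without task diversity, the safe set is not identifiable (Proposition 3.5). Without entropy regularization, a standard cryptographic assumption rules out efficient learning (Theorem 4.4).

We first place these results in context.

## 2 Related Work

**Inverse Constraint Learning.** Scobee and Sastry (2020) fit constraints to maximum-entropy demonstrations by greedy likelihood maximization, and Shah et al. (2026) fit shared constraints together with expert-specific rewards. The game of Kim et al. (2023) allows suboptimal experts and does not aim at recovery. Our algorithm descends from their null-space lemma and from their use of a separate multiplier for each task.

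The closest guarantee for many constraints and unknown rewards is due to Lindner et al. (2024), who plan inside the convex hull of the demonstrations. This is safe for any safe experts, which is a weaker requirement than ours. However, their convergence bounds depend on the number of vertices of the safe set, which can be exponential. Section 3.2 gives an example where the hull needs exponentially many tasks and our method needs $O(m^2)$.

**Inverse Optimization.** Optimality conditions are a standard tool for inferring constraints (Chan and Kaw, 2020; Chou et al., 2020). If one knows where each constraint binds, recovery is a linear system (Papadimitriou and Li, 2023). Otherwise, existing methods use mixed-integer programming or local search (Chou et al., 2020; Tan et al., 2020; Zhang et al., 2026). We know of no earlier polynomial-time recovery guarantee in our setting.

**Identifiability in Inverse RL.** A soft-optimal policy determines its reward up to shaping (Cao et al., 2021). Under known constraints, Schlaginhaufen and Kamgarpour (2023) show that the reward is further ambiguous along the active constraints. Equation (2) below is their starting point as well as ours. We remove this ambiguity with multi-task data, even when the constraints are unknown. Shared structure across tasks has been used in unconstrained inverse RL by Amin et al. (2017) and Tran et al. (2026).

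**Algebraic Methods.** Rudolf et al. (2011) and Gowda and Tao (2014) study the bilinear equations satisfied by all complementary pairs of a cone. For the orthant, these are the diagonal ones. We need the corresponding statement for the small subset of pairs that experts produce. Finding the polynomials that vanish on data and then decomposing them is familiar from subspace clustering (Vidal et al., 2005) and from learning ReLU networks (Ge et al., 2019). Diagonalizing a random combination is the device behind Jennrich's algorithm (Leurgans et al., 1993). Our hardness proof adapts the approach of Daniely and Vardi (2021).

## 3 Formalizing Constraint Recovery

We recall the expert model, state the multi-task problem, and then give our algorithm. All proofs are in Appendix A.

We work in a finite MDP with states $\mathcal S$, at least two actions $\mathcal A$, horizon $T$, and known initial distribution $\mu_0$ and transitions $\mathcal T$. The timestep is part of the state, and every state is reachable. Let $D=|\mathcal S||\mathcal A|$. A policy $\pi$ has occupancy measure $\rho_\pi\in\mathbb R^D$, with $\|\rho_\pi\|\le T$, and its value under $f\in\mathbb R^D$ is $\langle\rho_\pi,f\rangle$.

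For $V\in\mathbb R^{\mathcal S}$, define the shaping term
$$(\Phi V)(s,a)=V(s)-\sum_{s'}\mathcal T(s'|s,a)V(s'),$$
where the sum is empty at the last step. The occupancy measures are the nonnegative solutions of $\Phi^\top\rho=\mu_0$. Let $E=\ker\Phi^\top$, and let $\Pi$ be the orthogonal projection onto $E$. Replacing $f$ by $\Pi f$ shifts the values of all policies by the same constant. We therefore take all rewards and costs to lie in $E$. After adjusting thresholds, this changes neither the safe policies nor the optimal ones.

### 3.1 Prior Work: Soft-Optimal Experts under Constraints

There are $m\ge1$ unknown constraints $(c_j,b_j)$, scaled so that $\|c_j\|=1$. The *slack* of constraint $j$ is $u_j(\rho)=b_j-\langle\rho,c_j\rangle$. A policy is *safe* if all of its slacks are nonnegative. We assume that some policy has all slacks positive.

Let $H(\rho_\pi)=-\langle\rho_\pi,\log\pi\rangle$ be the causal entropy (Ziebart et al., 2010). The expert for reward $r$ solves
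$$\max_\pi\ \langle\rho_\pi,r\rangle+H(\rho_\pi)\quad\text{s.t.}\quad u_j(\rho_\pi)\ge0\ \text{ for all }j\in[m].\tag{1}$$
The solution is the unique everywhere-positive policy for which there are multipliers $\lambda$ with
$$\Pi\log\pi=r-\sum_j\lambda_jc_j,\qquad\lambda_j\ge0,\qquad u_j(\rho_\pi)\ge0,\qquad\lambda_j\,u_j(\rho_\pi)=0.\tag{2}$$
We call $I=\{j:\lambda_j>0\}$ the *binding set* of the task.

### 3.2 Multi-task Constraint Recovery

Each reward has the form $r=\bar r+w$. The learner sees $\bar r$ and the expert's policy. The hidden part $w$ lies in a subspace $W\subseteq E$ of dimension $q$. The learner does not know $m$, $q$, $W$ or the binding sets. Tasks are drawn i.i.d., in one of two regimes.

- **Partly known rewards.** The pair $(\bar r,w)$ has a density on $E\times W$. The case $q=0$ is that of fully known rewards.
- **Unknown rewards.** Here $\bar r=0$, $q\ge1$, and $w$ has a density on $W$.

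The densities are arbitrary. We make two assumptions throughout.

**Assumption 3.1 (Independence).** The costs $c_1,\dots,c_m$, together with a basis of $W$, are linearly independent.

In particular, the multipliers are unique. We write $n=m+q$.

**Assumption 3.2 (Diversity).** For some $p>0$ and all distinct $i,j\in[m]$, we have $\Pr(i\in I,\ j\notin I)\ge p$. If $m=1$, we ask that $\Pr(1\in I)\ge p$ and $\Pr(1\notin I)\ge p$.

Diversity does not require any constraint to bind alone, or any binding set to repeat.

**Example.** At each of $m$ steps, the agent chooses between *fast* and *slow*. Constraint $j$ caps the probability of *fast* at step $j$ at $1/2$. The rewards for *fast* are known, independent standard Gaussians. Then $I$ is a uniformly random subset of $[m]$, so $p=1/4$. A new expert lies in the convex hull of $K$ demonstrations only if one of them has zero slack on all of the new binding set. This has probability at most $K(3/4)^m$.

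For a version with unknown rewards, append $m$ unconstrained steps and pay the same reward at steps $j$ and $m+j$. Both assumptions hold for this instance. They also hold, with $p=1/5$, for all nearby instances, since small changes preserve the binding set of almost every task.

### 3.3 Complementary Slackness as a Null Space

For each task, the learner can compute the occupancy measure $\rho$ and the *residual*
$$g=\bar r-\Pi\log\pi=\sum_j\lambda_jc_j-w.$$
All residuals lie in $\Theta^*=\operatorname{span}(c_1,\dots,c_m)\oplus W$. Let $e_1,\dots,e_n$ list $c_1,\dots,c_m$ followed by an orthonormal basis of $W$. Let $\ell_1,\dots,\ell_n$ be the dual basis of $\Theta^*$, so that $\lambda_j=\langle\ell_j,g\rangle$ for $j\le m$. By (2), every task satisfies
$$\langle\ell_j,g\rangle\,\big(b_j-\langle\rho,c_j\rangle\big)=0,\qquad j\in[m].\tag{3}$$
This is a linear equation in the pair $(\ell_jc_j^\top,\ b_j\ell_j)$. Algorithm 1 finds all equations of this shape and then separates them.

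> **Algorithm 1** `CS-ICL` (Complementary Slackness ICL)
>
> **Input:** residuals $g_{1:K}$ and occupancy measures $\rho_{1:K}$.
>
> 1. Let $\Theta=\operatorname{span}(g_{1:K})$, with orthogonal projection $P$.
> 2. Compute the space $\mathcal N$ of pairs $(M,v)$ with $M=PMP$, $v\in\Theta$, and $\langle g_k,\,v-M\rho_k\rangle=0$ for all $k$.
> 3. Draw a standard Gaussian $(M,v)$ from $\mathcal N$. For each nonzero eigenvalue of $M$, let $\hat c_j$ be a unit eigenvector of $M^\top$, and let $\hat\ell_j$ be the eigenvector of $M$ with $\langle\hat\ell_j,\hat c_j\rangle=1$.
> 4. Negate $\hat c_j$ and $\hat\ell_j$ if $\sum_k\langle\hat\ell_j,g_k\rangle<0$. Set $\hat b_j=\max_k\langle\rho_k,\hat c_j\rangle$.
>
> **Return** the constraints $(\hat c_j,\hat b_j)$ and the hidden rewards $\hat w_k=\sum_j\langle\hat\ell_j,g_k\rangle\hat c_j-g_k$.

The risk is that $\mathcal N$ contains equations that come from no constraint. A task with binding set $I$ has $(g,\rho)$ in the affine space
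$$\mathcal V_I=\big(W+\operatorname{span}\{c_j:j\in I\}\big)\times\{\rho\in\mathbb R^D:\ \Phi^\top\rho=\mu_0,\ u_j(\rho)=0\text{ for }j\in I\}.$$
This space has dimension $q+\dim E$. With unknown rewards, the data lie on a surface in it of dimension only $q$, so one might expect many accidental equations. The next lemma shows that there are none.

For unknown rewards, *almost every instance* refers to Lebesgue measure on a basis of $W$, the unnormalized costs, and the thresholds. The exceptional set does not depend on the task distribution.

**Lemma 3.3.** *The following holds for every instance with partly known rewards, and for almost every instance with unknown rewards. If $I_0\subseteq[m]$ and a polynomial $F$ is not identically zero on $\mathcal V_{I_0}$, then*
$$\Pr\big(I=I_0\ \text{and}\ F(g,\rho)=0\big)=0.$$

The reason is that $g$ is affine in $\log\pi$, whereas $\rho$ is polynomial in $\pi$, and few algebraic relations can hold between functions and their logarithms. Our main result follows.

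**Theorem 3.4.** *Consider any instance with partly known rewards, or almost any instance with unknown rewards. Under Assumptions 3.1 and 3.2, suppose that*
$$K\ \ge\ \frac{2n(n+1)+8\ln(1/\delta)}{p}.$$
*Then, with probability at least $1-\delta$, Algorithm 1 returns exactly the $m$ true constraints, in some order, and the true hidden reward of every observed task. It uses $\operatorname{poly}(K,D)$ arithmetic operations and one $n\times n$ eigendecomposition.*

Put simply, the learner ends up with the true safe set, so it can plan safely and optimally for any reward.

This may seem too strong, since any demonstration can be explained with no constraints at all by the reward $\Pi\log\pi$. But such rewards would have to place the expert exactly on a fixed hyperplane in a $p$ fraction of tasks. Rewards drawn from a density do not do this.

### 3.4 A Necessary Condition for Identifiability

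Assumption 3.2 ensures that the sample separates every ordered pair of constraints. No method can do without this, even when the rewards are known.

**Proposition 3.5.** *Let $i\ne j$. Suppose that constraint $i$ has zero slack in some observed task, and that $j$ has zero slack in every observed task where $i$ does. Then another system of $m$ independent constraints, with a strictly smaller safe set, produces the same demonstrations from the same rewards.*

Next, we replace exact policies by sampled trajectories.

## 4 Practical Algorithm

### 4.1 Stability

Suppose the inputs $g_k$ and $\rho_k$ are known only to within Euclidean error $\eta$. We make three changes to Algorithm 1.

- In Steps 1 and 2, we treat singular values below $\sqrt\eta$ as zero.
- After Step 1, we project the estimated residuals onto $\Theta$.
- In Step 3, we keep the $\dim\mathcal N$ eigenvalues of largest modulus.

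To analyze this, let $\mathcal F$ be the space of functions $F(g,\rho)=\langle g,v-M\rho\rangle$ that Step 2 searches when $\Theta=\Theta^*$. Put $\alpha_i(g)=\langle\ell_i,g\rangle$. Put $\beta_0=1$, $\beta_j=u_j$ for $j\in[m]$, and $\beta_j(\rho)=-\langle\rho,e_j\rangle$ for $m<j\le n$. Every $F\in\mathcal F$ has a unique expansion
$$F=\sum_{i=1}^n\sum_{j=0}^nA_{ij}\,\alpha_i(g)\,\beta_j(\rho).\tag{4}$$
Let $|F|_{\rm off}$ be the largest $|A_{ij}|$ over all pairs other than $(1,1),\dots,(m,m)$. It is zero exactly on the span $\mathcal N^*$ of the equations (3).

**Lemma 4.1.** *Let $L\ge2$ bound $K$, $n$, $T$ and every $\|g_k\|$. Suppose that $[e_1\cdots e_n]$ has smallest singular value at least $1/L$, and that*
$$\max_k|F(g_k,\rho_k)|\ \ge\ |F|_{\rm off}/L\qquad\text{for all }F\in\mathcal F.\tag{5}$$
*There is an absolute constant $C$ such that, if $\eta\le(\delta/L)^C$, then with probability at least $1-\delta$ the modified algorithm returns $m$ constraints, each within $(L/\delta)^C\eta$ of its true counterpart.*

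In both regimes, (5) holds for some finite $L$ on the event used to prove Theorem 3.4. For partly known rewards, we can bound $L$ in advance.

### 4.2 Learning from Trajectories

Call a task *covered* if its expert has $\rho(s,a)\ge1/L$ for all $(s,a)$.

**Assumption 4.2.** The following hold for a known $L\ge D$.

1. The pair $(\bar r,w)$ is a random vector of norm at most $L$, plus independent Gaussian noise on $E\times W$ with covariance $\sigma^2\mathrm{Id}$, where $1/L\le\sigma\le L$.
2. The matrix $[e_1\cdots e_n]$ has smallest singular value at least $1/L$, and some policy has all slacks at least $1/L$.
3. Each event in Assumption 3.2, intersected with the event that the task is covered, has probability at least $p\ge1/L$.

**Theorem 4.3.** *Under Assumption 4.2, there is a learner that uses*
$$K=O\!\left(\frac{n^2\log(2/p)+\log(1/\delta)}{p}\right)$$
*tasks and $\operatorname{poly}(L,1/\epsilon,1/\delta)$ trajectories and time, with the following guarantee. With probability at least $1-\delta$, it returns $m$ constraints such that:*

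1. *every policy that satisfies them is safe;*
2. *for every reward with entries in $[-1,1]$, the best policy that satisfies them has value within $\epsilon$ of the best safe policy.*

Thus the learner incurs no violation on any task, including tasks far from the training distribution.

### 4.3 Why the Entropy Term Matters

A soft-optimal expert reveals the weighted sum $\sum_j\lambda_jc_j$. An exactly optimal expert hides it, and this makes the problem intractable. We use the following assumption from Daniely and Vardi (2021).

**Assumption 4.A (Local pseudorandom generators).** For every $s>1$ there are $k$ and $f:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a uniform seed $\omega\in\{0,1\}^N$ and $N^s$ independent uniform $k$-tuples $x$ of distinct indices in $[N]$. Given the tuples, no polynomial-time algorithm distinguishes the labels $f(\omega_{x_1},\dots,\omega_{x_k})$ from uniform labels with advantage greater than $1/3$.

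**Theorem 4.4.** *Remove the entropy term from (1), and give the learner the rewards and the experts' exact occupancy measures. Under Assumption 4.A, no $\operatorname{poly}(L)$-time learner can, with probability $0.9$, return a policy for a fresh task that is safe and within $1/4$ of the expert's value. This holds even on instances that satisfy Assumption 4.2 with the coverage requirement removed.*

## 5 Discussion

We showed that multi-task demonstrations from entropy-regularized experts determine their shared constraints, and that linear algebra finds them. A constraint differs from a preference in that its multiplier vanishes whenever it has slack. With diverse tasks, this difference is enough to separate the constraints from the rewards and from one another.

**Limitations.** We assume known dynamics, exactly soft-optimal experts, and linearly independent constraints that each bind with noticeable probability. The number of tasks is independent of $D$, but the number of trajectories is not. With fully unknown rewards, our result is generic, so a particular structured instance may be exceptional. In that regime we also prove no a priori bound on the parameter $L$ of Lemma 4.1. We do not know whether an efficient learner can use $\tilde O(n/p)$ tasks, and we have not evaluated the method experimentally.

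## Appendix A: Proofs

### A.1 Preliminaries

Backward induction over timesteps shows that $\Phi$ is injective, so $d:=\dim E=D-|\mathcal S|$. Let $\Omega$ be the set of everywhere-positive occupancy measures. It is nonempty, convex, and open in a translate of $E$. Write $y(s)=\sum_ay(s,a)$ for any $y\in\mathbb R^D$. Each $\rho\in\Omega$ comes from the policy $\pi_\rho(a|s)=\rho(s,a)/\rho(s)$.

We have $\nabla H(\rho)=-\log\pi_\rho$, and $G_\rho=-\nabla^2H(\rho)$ satisfies
$$\langle y,G_\rho y\rangle=\sum_{s,a}\frac{y(s,a)^2}{\rho(s,a)}-\sum_s\frac{y(s)^2}{\rho(s)}\ \le\ \frac{\|y\|^2}{\min\rho}.\tag{6}$$
By Cauchy–Schwarz, this form is nonnegative, and it vanishes only if $y(s,\cdot)=y(s)\pi_\rho(\cdot|s)$ for all $s$. If also $y\in E$, then $y(s)=0$ at the first timestep, and forward induction gives $y=0$. Hence $G_\rho$ is positive definite on $E$.

For $f\in E$, the soft Bellman recursion gives a value function $V$ and a positive policy with $\log\pi=f-\Phi V$. Every policy $\pi'$ then satisfies
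$$\langle\rho_{\pi'},f\rangle+H(\rho_{\pi'})=\langle\mu_0,V\rangle-\sum_s\rho_{\pi'}(s)\,\mathrm{KL}\big(\pi'(\cdot|s)\,\|\,\pi(\cdot|s)\big).$$
So $\pi$ is the unique unconstrained maximizer, and $\Pi\log\pi=f$.

A bounded concave program with affine constraints has Lagrange multipliers whenever it has a feasible point in the relative interior of its domain (Rockafellar, 1970, Theorem 28.2). Here the relative interior is $\Omega$. Mixing a strictly safe policy with the uniform policy gives a feasible point of (1) in $\Omega$, so (2) is necessary. It is sufficient by concavity.

Now fix $I\subseteq[m]$. Let $\mathcal C$ be the set of linearly independent tuples $c=(c_j)_{j\in I}$ in $E$. Let $\mathcal O$ be the set of $(b,c)\in\mathbb R^I\times\mathcal C$ for which the *slice* $\{\rho\in\Omega:\langle\rho,c_j\rangle=b_j\text{ for }j\in I\}$ is nonempty.

**Lemma A.1.** *The map*
$$(\rho,\lambda,c)\mapsto\Big(\Pi\log\pi_\rho+\sum_{j\in I}\lambda_jc_j,\ \ (\langle\rho,c_j\rangle)_{j\in I},\ \ c\Big)$$
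*is a real-analytic diffeomorphism from $\Omega\times\mathbb R^I\times\mathcal C$ onto $E\times\mathcal O$.*

*Proof.* To find a preimage of $(r,b,c)$, maximize $\langle\rho,r\rangle+H(\rho)$ subject to $\langle\rho,c_j\rangle=b_j$ for $j\in I$, and take multipliers as above.

Any two preimages satisfy $\langle\log\pi_\rho-\log\pi_{\rho'},\rho-\rho'\rangle=0$. Strict concavity gives $\rho=\rho'$, and independence gives $\lambda=\lambda'$.

A vector $(\dot\rho,\dot\lambda,\dot c)$ in the kernel of the derivative has $\dot c=0$, $\langle\dot\rho,c_j\rangle=0$ for $j\in I$, and $\Pi G_\rho\dot\rho+\sum_j\dot\lambda_jc_j=0$. Pairing the last equation with $\dot\rho\in E$ gives $\dot\rho=0$, and then $\dot\lambda=0$. The analytic inverse function theorem completes the proof. ∎

### A.2 Proof of Lemma 3.3

We write $I$ for the fixed set $I_0$. The space $\mathcal V_I$ has dimension $(q+|I|)+(d-|I|)=q+d$. Let $-w(g)$ denote the $W$-component of $g\in\Theta^*$.

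**Partly known rewards.** On the open part of $\mathcal V_I$ where $\rho\in\Omega$, define
$$\Psi(g,\rho)=\big(g+\Pi\log\pi_\rho,\ w(g)\big)\in E\times W.$$
This is a smooth map between spaces of equal dimension, so it sends null sets to null sets. The zero set of $F$ in $\mathcal V_I$ is null. A task with binding set $I$ has $(\bar r,w)=\Psi(g,\rho)$. Since $(\bar r,w)$ has a density, the claim follows.

**Unknown rewards.** We use the following case of Ax (1971, Theorem 3).

> Let $f_1,\dots,f_D$ be real-analytic functions on $\mathbb R^q$, no nonzero integer combination of which is constant. Then the field $\mathbb R(f_1,\dots,f_D,e^{f_1},\dots,e^{f_D})$ has transcendence degree over $\mathbb R$ at least $D$ plus the generic rank of the Jacobian of $(f_1,\dots,f_D)$.

We also use the fact that a nonzero real-analytic function on a connected open set has a null zero set.

*Step 1: the exceptional set.* Let $\pi(r,b,c)$ be the policy given by the inverse of the map in Lemma A.1. Since $|I|\le m\le d-q<d$, the set $\mathcal C$ is connected. By Lemma A.1, so is $E\times\mathcal O$. For nonzero $\nu\in\mathbb Z^D$, define the analytic function
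$$\psi_\nu(r,b,c)=\big\langle\nu,\ \log\pi(r,b,c)-\log\pi(0,b,c)\big\rangle.$$

Suppose that $\psi_\nu\equiv0$. Every point $\rho$ of a slice arises from the reward $r=\Pi\log\pi_\rho$, so $\langle\nu,\log\pi_\rho\rangle$ is constant on every slice. Any two points of $\Omega$ share a slice, because $|I|<d$ lets us choose the $c_j$ orthogonal to their difference. Thus $\langle\nu,\log\pi\rangle$ is constant over all positive policies.

This is false. Pick $(s,a)$ with $\nu(s,a)\ne0$, and send $\pi(a|s)$ to $0$ while keeping all other probabilities bounded below. Then $\langle\nu,\log\pi\rangle$ diverges.

So each $\psi_\nu$ has a null zero set. Let $w_1$ be the first basis vector of $W$. Call an instance *exceptional* if $(w_1,(b_j)_{j\in I},(c_j)_{j\in I})$ is a zero of $\psi_\nu$ for some $I$ and some $\nu$. The exceptional instances form a countable union of null sets. Rescaling a constraint does not affect this property.

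*Step 2: algebraic independence.* Fix a nonexceptional instance. If its slice for $I$ is empty, then the binding set is never $I$ and we are done. Otherwise, Lemma A.1 gives analytic functions $\rho(w)$, $\pi(w)$ and $\lambda(w)$ on all of $W$. Put $g(w)=\sum_{j\in I}\lambda_j(w)c_j-w$. Then $(g(w),\rho(w))\in\mathcal V_I$, and
$$\log\pi(w)=-g(w)-\Phi V(w)$$
for an analytic function $V:W\to\mathbb R^{\mathcal S}$.

We apply Ax's theorem to the $D$ coordinates of $\log\pi(w)$. No nonzero integer combination of them is constant, since it takes different values at $0$ and $w_1$. Their Jacobian has rank $q$, since $w=w(-\Pi\log\pi)$ is a linear function of them. Hence $\mathbb R(\log\pi,\pi)$ has transcendence degree at least $D+q$.

Now consider the $q+d$ affine coordinates of $(g(w),\rho(w))$ in $\mathcal V_I$, together with the $|\mathcal S|$ coordinates of $V(w)$. These are $D+q$ functions. The field they generate contains $\log\pi$, which is linear in $(g,V)$, and $\pi$, which is rational in $\rho$. The $D+q$ functions are therefore algebraically independent.

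In particular, $w\mapsto F(g(w),\rho(w))$ is a nonzero analytic function, so it vanishes with probability zero. By (2) and Lemma A.1, a task $w$ with binding set $I$ has $(g,\rho)=(g(w),\rho(w))$. ∎

### A.3 Proof of Theorem 3.4

**Every other equation fails often.** Fix $F\in\mathcal F\setminus\mathcal N^*$. In the expansion (4), we have $A_{ij}\ne0$ for some pair other than $(1,1),\dots,(m,m)$. Let $\mathcal E_{ij}$ be the event that

- $i\in I$ or $i>m$, and
- $j\notin I$.

The second condition is automatic when $j=0$ or $j>m$. Assumption 3.2 gives $\Pr(\mathcal E_{ij})\ge p$.

On $\mathcal V_I$, the functions $\alpha_l$ with $l\in[m]\setminus I$ vanish, as do the $\beta_l$ with $l\in I$. By Assumption 3.1, the remaining $\alpha_l$ and $\beta_l$, other than $\beta_0=1$, jointly take arbitrary values. On $\mathcal E_{ij}$, the monomial $\alpha_i\beta_j$ survives, so $F$ is not identically zero on $\mathcal V_I$. Lemma 3.3 then gives
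$$\Pr\big(F(g,\rho)\ne0\big)\ge p.$$

**The null space shrinks to $\mathcal N^*$.** Let $\mathcal N_k$ be the space of $F\in\mathcal F$ that vanish on the first $k$ tasks. It contains $\mathcal N^*$ by (3). If it is strictly larger, the next task lowers its dimension with conditional probability at least $p$. At most $n(n+1)\le Kp/2$ such decreases are needed. By a Chernoff bound,
$$\Pr(\mathcal N_K\ne\mathcal N^*)\le\Pr\big(\mathrm{Bin}(K,p)\le Kp/2\big)\le e^{-Kp/8}\le\delta.$$

**Decoding.** Suppose that $\mathcal N_K=\mathcal N^*$. For nonzero $v\in\Theta^*$, the function $\langle v,g\rangle$ is not in $\mathcal N^*$, so it is nonzero on some task. This has two consequences. First, $\Theta=\Theta^*$, and hence $\mathcal N=\mathcal N^*$. Second, taking $v=\ell_j$, every constraint binds in some task.

The matrix in Step 3 is therefore $M=\sum_{j\le m}\theta_j\ell_jc_j^\top$, where $\theta$ is a nondegenerate Gaussian vector. Almost surely, the $\theta_j$ are distinct and nonzero. Since $M$ has rank $m$, with $M^\top c_j=\theta_jc_j$ and $M\ell_j=\theta_j\ell_j$, Step 3 returns $\pm(c_j,\ell_j)$.

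The multipliers $\langle\ell_j,g_k\rangle$ are nonnegative and not all zero, so Step 4 picks the correct sign. All tasks satisfy constraint $j$ and one of them binds it, so $\hat b_j=b_j$. Finally, $\hat w_k=w_k$ by the formula for the residual. ∎

### A.4 Proof of Proposition 3.5

Replace $(c_i,b_i)$ by $(c_i',b_i')=(c_i-tc_j,\ b_i-tb_j)$ for a small $t>0$. We omit the harmless normalization. The new slack is $u_i'=u_i-tu_j$. On the observed tasks, $u_i=0$ implies $u_j=0$, so all demonstrations remain feasible for small $t$. Independence and strict feasibility also persist.

For each task,
$$\lambda_ic_i+\lambda_jc_j=\lambda_ic_i'+(\lambda_j+t\lambda_i)c_j.$$
If $\lambda_i>0$, then $u_i'=u_j=0$. So (2) holds with the new multipliers, and the demonstrations are unchanged.

The new safe set is contained in the old one. To see that it is smaller, start from a demonstration with $u_i=u_j=0$. It lies in $\Omega$ and the costs are independent, so we can increase $u_j$ slightly while keeping all other slacks fixed. The resulting policy is safe for the old system and has $u_i'<0$. ∎

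### A.5 Proof of Lemma 4.1

Call a quantity *small* if it is at most $(L/\delta)^{O(1)}\eta$, and *large* if it is at least $(\delta/L)^{O(1)}$. All implied constants are absolute. For $C$ sufficiently big, every small quantity below is less than $\sqrt\eta$, and every large one exceeds $4\sqrt\eta$. Hats denote the objects computed from the noisy inputs.

We use the Weyl and Wedin bounds in the following form (Stewart and Sun, 1990). Suppose the nonzero singular values of $X$ are at least $s$, and $\|\hat X-X\|\le t<s/2$. Then $\operatorname{rank}X$ singular values of $\hat X$ are at least $s-t$, and the rest are at most $t$. The projections onto the leading right singular subspaces differ by at most $2t/s$.

We have $\|\ell_i\|\le L$. Applying (5) to $\alpha_j\beta_0$ shows that each constraint has multiplier at least $1/L$ in some task, so $|b_j|\le T$. The coefficients in (4) are related to $(M,v)$ by
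$$M=\sum_{i,j\ge1}A_{ij}\ell_ie_j^\top,\qquad v=\sum_i\Big(A_{i0}+\sum_{j\in[m]}A_{ij}b_j\Big)\ell_i.$$
This linear map and its inverse have norm $L^{O(1)}$.

**Step 1.** Apply (5) to $F=\langle v,g\rangle$ for unit $v\in\Theta^*$. It shows that the matrix with rows $g_k$ has rank $n$ and large nonzero singular values. Hence $\hat P$ has rank $n$, and $\|\hat P-P\|$ is small.

**Step 2.** Identify $(M,v)$ with the matrix $[M\ v]$, under the Frobenius inner product. Then $\mathcal F$ is the range of the orthogonal projection $X\mapsto PX\operatorname{diag}(P,1)$. Task $k$ imposes orthogonality to
$$Z_k=[-g_k(P\rho_k)^\top\ \ g_k]\in\mathcal F.$$
By (3) and (5), this linear system has kernel $\mathcal N^*$ in $\mathcal F$, and its nonzero singular values are large.

The projection $Q$ onto $\mathcal N^*$ is the projection onto $\mathcal F$ minus the projection onto $\operatorname{span}(Z_{1:K})$. The first has small error by Step 1. The second has small error by Wedin's bound, since each $\|\hat Z_k-Z_k\|$ is small. Thus $\hat Q$ has rank $m$, and $\|\hat Q-Q\|$ is small.

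**Step 3.** Couple the exact and noisy runs as $Q\Gamma$ and $\hat Q\Gamma$, for one standard Gaussian matrix $\Gamma$. Since $\hat Q-Q$ has rank at most $2m$, Markov's inequality shows that $\|\hat M-M\|$ is small with probability at least $1-\delta/2$.

Write $M=\sum_j\theta_j\ell_jc_j^\top$. The linear functionals $\theta_j$ and $\theta_j-\theta_i$, for $i\ne j$, equal $1$ at $[\ell_jc_j^\top\ \ b_j\ell_j]\in\mathcal N^*$. This element has norm at most $L(1+T)$. Each functional is therefore a Gaussian variable with standard deviation at least $1/(L(1+T))$. By a union bound, with probability at least $1-\delta/2$ the numbers $0,\theta_1,\dots,\theta_m$ are separated by a large gap $\gamma$.

Let $U$ have columns $e_1,\dots,e_n$, followed by an orthonormal basis of $(\Theta^*)^\perp$. Then $\|U\|\le\sqrt n$, $\|U^{-1}\|\le L$, and
$$U^{-1}\hat M^\top U=\Lambda+\Delta,\qquad\Lambda=\operatorname{diag}(\theta_1,\dots,\theta_m,0,\dots,0),$$
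with $\|\Delta\|$ small. For $t\in[0,1]$, every eigenvalue of $\Lambda+t\Delta$ is within $\|\Delta\|$ of an eigenvalue of $\Lambda$ (Bauer–Fike). By continuity in $t$, exactly one eigenvalue $\hat\theta_j$ lies near each $\theta_j$, and the rest lie near $0$. Each $\hat\theta_j$ is real, since nonreal eigenvalues come in conjugate pairs.

A unit eigenvector $y$ for $\hat\theta_j$ satisfies $(\Lambda-\hat\theta_j\mathrm{Id})y=-\Delta y$. Its coordinates other than the $j$th therefore have norm at most $2\|\Delta\|/\gamma$. So $\hat c_j$ is within a small distance of $\pm c_j$. The same argument for the transpose recovers the direction of $\ell_j$. The normalization $\langle\hat\ell_j,\hat c_j\rangle=1$ keeps the error small, because $\langle\ell_j,c_j\rangle/\|\ell_j\|\ge1/L$.

**Step 4.** We have $\sum_k\langle\ell_j,g_k\rangle\ge1/L$, so the sign is chosen correctly. Then $|\hat b_j-b_j|$ is small as well. ∎

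### A.6 Proof of Theorem 4.3

**Anti-concentration.** We first show that, for some $\zeta\ge L^{-O(1)}$, every $F\in\mathcal F$ with $|F|_{\rm off}=1$ satisfies
$$\Pr\big(\text{the task is covered and }|F(g,\rho)|>\zeta\big)\ge p/2.\tag{7}$$
By (3), we may assume that $A_{jj}=0$ for $j\le m$. Write
$$F=\sum_i\alpha_i(g)h_i(\rho),\qquad h_i=\sum_{j=0}^nA_{ij}\beta_j,$$
and fix a row $i$ containing an entry of modulus $1$. Every constraint binds with positive probability, so $|b_j|\le T$. Hence $|\beta_j|\le2T$ on occupancy measures. Set
$$\tau=\frac1{4nT},\qquad\kappa=\frac{\tau^2}{nL^3},\qquad\xi=\frac{p\kappa}{8L},\qquad\zeta=\frac{p\xi}{8L}.$$
Below we restrict $(\bar r,w)$ to lines, parametrized by $t$, whose direction has norm at most $\sqrt2$. We condition on the unperturbed task and on the noise orthogonal to the line. Then $t$ has density at most $L$.

*The factor $h_i$ is often large.* Suppose first that $|A_{ij}|\le\tau$ for all $j\ge1$. Then $|A_{i0}|=1$, and $|h_i|\ge1/2>\xi$ always. In this case, let $\mathcal E$ be the event that $\mathcal E_{i0}$ holds and the task is covered.

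Otherwise, choose $j\ge1$ with $|A_{ij}|>\tau$, and let $\mathcal E$ be the event that $\mathcal E_{ij}$ holds and the task is covered. Put $y=\sum_{l\ge1}A_{il}e_l$, so that $h_i(\rho)=\text{const}-\langle\rho,y\rangle$ and $\|y\|\le n$. Move $\bar r$ along $y/\|y\|$, and let $\phi(t)=\langle\rho(t),y\rangle$ for the resulting expert. Optimality in (1) gives $\langle r-r',\rho-\rho'\rangle\ge0$ for any two rewards, so $\phi$ is nondecreasing.

By Lemma 3.3 applied to the polynomials $u_l$, almost every task has $u_l>0$ for all $l\notin I$. Near such a task, Lemma A.1 and (2) show that $I$ is constant and $\rho$ is analytic. Let $E_I$ be the subspace of $E$ orthogonal to all $c_l$ with $l\in I$. Let $y_I$ be the projection of $y$ onto $E_I$, and let $\tilde G$ be the compression of $G_\rho$ to $E_I$. Differentiating (2) gives $\rho'(t)\in E_I$ and $\tilde G\rho'(t)=y_I/\|y\|$.

On $\mathcal E$, we have $\tilde G\preceq L\cdot\mathrm{Id}$ by (6). We also have $j\notin I$, so $y_I$ has coefficient $A_{ij}$ on $e_j$, and $\|y_I\|\ge\tau/L$. Therefore, almost everywhere on $\mathcal E$,
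$$\phi'(t)=\frac{\langle y_I,\tilde G^{-1}y_I\rangle}{\|y\|}\ge\kappa.$$
The set of $t$ with $|h_i|\le\xi$ is an interval on which $\int\phi'\le2\xi$. On almost every line, its intersection with $\mathcal E$ thus has length at most $2\xi/\kappa$. Hence $\Pr(\mathcal E,\ |h_i|\le\xi)\le2L\xi/\kappa=p/4$.

In both cases $\Pr(\mathcal E)\ge p$, so $\Pr(\mathcal E,\ |h_i|>\xi)\ge3p/4$.

*The function $F$ is then rarely small.* If $i\le m$, move $\bar r$ along $c_i$. Once $i\in I$, increasing $t$ raises $\lambda_i$ by the same amount and changes nothing else in (2). If $i>m$, move $(\bar r,w)$ along $(e_i,-e_i)$. This fixes $r$ and raises $\alpha_i$ at unit rate, leaving the other $\alpha_l$ unchanged.

In either case, on the part of the line that lies in $\mathcal E$, the occupancy measure is constant and $F$ is affine in $t$ with slope $h_i(\rho)$. So
$$\Pr\big(\mathcal E,\ |h_i|>\xi,\ |F|\le\zeta\big)\le2L\zeta/\xi=p/4.$$
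This proves (7).

**Uniformity over $\mathcal F$.** Each event in (7) is the intersection of a fixed set with a union of two halfspaces in the $n(n+1)$ features $\alpha_i\beta_j$. These events have VC dimension $O(n^2)$. By the $\varepsilon$-net theorem (Blumer et al., 1989), in a class of VC dimension $v$, a sample of size $O((v\log(1/\varepsilon)+\log(1/\delta))/\varepsilon)$ meets every event of probability at least $\varepsilon$, except with probability $\delta$. We take $\varepsilon=p/2$. With the stated $K$, and with probability at least $1-\delta/4$,
$$\max_{k\text{ covered}}|F(g_k,\rho_k)|\ge\zeta\,|F|_{\rm off}\qquad\text{for all }F\in\mathcal F.$$

**Estimation.** Let $\eta_0\le1/(4L)$. By Hoeffding's inequality, $O(\eta_0^{-2}\log(KD/\delta))$ trajectories per task estimate all entries of all $\rho_k$ to within $\eta_0$, with probability at least $1-\delta/4$.

Keep the tasks with $\min\hat\rho_k\ge1/(2L)$. These include all covered tasks, and each kept task has $\min\rho_k\ge1/(4L)$. For kept tasks, the empirical log-policy has entrywise error at most $8L\eta_0$. So $\hat g_k$ and $\hat\rho_k$ have error at most $\eta=8L\sqrt D\,\eta_0$. Moreover,
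$$\|g_k\|\le\|\bar r_k\|+\sqrt D\ln(4L).$$
By Markov's inequality, this is at most $(L/\delta)^{O(1)}$ for all kept tasks, with probability at least $1-\delta/4$.

Lemma 4.1 now applies to the kept tasks, with $(L/\delta)^{O(1)}$ in place of $L$ and $\delta/4$ in place of $\delta$. Let $\epsilon\le1$ and $\epsilon'=\epsilon/(4TL)$. For an inverse-polynomial $\eta_0$, every learned slack is within $\epsilon'$ of the true slack, for every policy.

**Safety and performance.** Return the constraints $(\hat c_j,\ \hat b_j-\epsilon')$. Any policy that satisfies them is safe.

Conversely, take any safe policy. Mix its occupancy measure with that of the strictly safe policy from Assumption 4.2, giving the latter weight $2L\epsilon'$. The mixture has all true slacks at least $2\epsilon'$, so it satisfies the returned constraints. For a reward with entries in $[-1,1]$, mixing loses at most $2T\cdot2L\epsilon'=\epsilon$. ∎

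### A.7 Proof of Theorem 4.4

Suppose such a learner runs in time $L^C$, for a positive integer $C$. Take $k$ and $f$ from Assumption 4.A with $s=C+1$. The predicate $f$ is not constant. Write $\omega_x=(\omega_{x_1},\dots,\omega_{x_k})$.

**The instance.** The MDP is deterministic, with action set $[N]$ and horizon $k+1$. At the root, one action, *go*, leads to a chain of states $s_1,\dots,s_k$. All other actions lead to an idle chain of $k$ states. Among those actions, we designate one as *stay*, and a different one as $a_z$ for each $z\in f^{-1}(1)$.

There is one constraint for each $z\in f^{-1}(1)$, with threshold $1/2$. Its cost $c_z$ is:

- $1$ for *go* and for $a_z$ at the root;
- $-1$ at $(s_l,a)$ whenever $\omega_a\ne z_l$;
- $0$ elsewhere.

A task is a uniform tuple $x$ of distinct indices. Its reward is:

- $1$ for *go* at the root;
- $0$ for *stay* at the root, for action $x_l$ at $s_l$, and for action $1$ on the idle chain;
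- $-2$ elsewhere.

We add Gaussian noise on $E$ with $\sigma=1/N$. With probability $1-o(1)$, the noise changes the return of every trajectory in all $N^s$ tasks by at most $0.1$. Assume that this holds. We compute values before projecting onto $E$, since projecting only shifts them by a constant.

**The experts.** Let $\xi_1$ be the trajectory that plays *go* and then $x_1,\dots,x_k$. Let $\xi_0$ play *stay* and then action $1$ throughout. Their returns satisfy $R_1\in[0.9,1.1]$ and $R_0\in[-0.1,0.1]$. Under $c_z$, the cost of $\xi_0$ is $0$. The cost of $\xi_1$ is $1$ if $z=\omega_x$, and at most $0$ otherwise.

If $f(\omega_x)=0$, then $\xi_1$ is strictly safe and has the highest return. The expert plays it, and has value at least $0.9$.

If $f(\omega_x)=1$, put the multiplier $\lambda=R_1-R_0\in[0.8,1.2]$ on $z=\omega_x$. Both $\xi_0$ and $\xi_1$ have penalized return $R_0$. A trajectory that plays *go* and deviates from $x$ in $t\ge1$ places has penalized return at most
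$$1.1-2t+1.2(t-1)<-0.1.$$
Every remaining trajectory has penalized return at most $-1.9$. So the unique optimum is the equal mixture of $\xi_0$ and $\xi_1$. It binds only constraint $z$, and its value is at most $0.6$.

In both cases, the expert's occupancy measure can be computed from $x$ and the label $f(\omega_x)$.

**The assumptions.** With probability $1-o(1)$, the seed is nearly balanced, so $\Pr_x(\omega_x=z)\ge3^{-k}$ for every $z\in\{0,1\}^k$. Diversity then holds with $p=3^{-k}$.

Replacing *stay* by $a_z$ changes the occupancy measure by a vector $y_z\in E$ of norm $\sqrt2$, with $\langle y_z,c_{z'}\rangle=\mathbf 1\{z=z'\}$. Since $\|c_z\|\le\sqrt D$, the projected and normalized costs have smallest singular value at least $(2mD)^{-1/2}$. The trajectory $\xi_0$ has normalized slacks at least $1/(2\sqrt D)$, and the unperturbed rewards have norm at most $2\sqrt D$. As $D=(2k+1)N$, we may take $L=O_k(N)$.

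**The distinguisher.** For large $N$, the learner reads fewer than $N^s$ tasks. Given labeled tuples, we simulate demonstrations from all but the last, and run the learner up to its time bound on the last task. We predict label $0$ if the returned policy has value above $0.6$, and label $1$ otherwise. We accept if the prediction is correct.

Suppose the labels come from a seed. If the last label is $1$, any safe policy has value at most $0.6$. If it is $0$, any policy within $1/4$ of the expert has value at least $0.65$. So we accept with probability at least $0.9-o(1)$. If the labels are uniform, we accept with probability $1/2$. The advantage exceeds $1/3$ for large $N$, which contradicts Assumption 4.A. ∎
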